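\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round,authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Poi}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\one}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}

\title{\textbf{A Necessary and Sufficient Condition for\\ Exact Recovery in the Data Block Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The data block model (DBM) is a stochastic block model whose vertices carry data that depend on their communities. For logarithmic degrees and finite alphabets, Asadi, Davoodi, Javadi and Parvaresh (2026) stated a first-order threshold for exact recovery in terms of the Chernoff--TV divergence. We give a necessary and sufficient condition with no gap at the threshold. It covers every fixed connectivity matrix, every diverging degree scale and every sequence of data channels on arbitrary alphabets. There are exactly three obstructions: an ambiguous vertex, an ambiguous pair of adjacent vertices, and a symmetry of the graph that the data do not resolve. The third can occur strictly above the Chernoff--TV threshold, so the earlier achievability statement needs a further hypothesis, which we identify exactly. For generic connectivity matrices we also determine the optimal probability of exact recovery throughout the critical window. A near-linear-time algorithm attains the optimal probability, up to $o(1)$, in all cases.
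\end{abstract}

\section{Introduction}

\subsection{Motivation and Context}

A network usually comes with information about its vertices, and this information can reveal communities that the edges alone cannot. The data block model of \citet{AAV17} describes this situation. The graph is drawn from a stochastic block model (SBM), and each vertex independently emits a data file whose law depends on its community.

\citet{ADJP26} studied exact recovery in this model when degrees are of order $\log n$. To each pair of communities they attach a number $D_{s,t}$, a normalized Chernoff--TV divergence. Their main theorems state that exact recovery is possible if $\min_{s\ne t}D_{s,t}>1$ and impossible if $\min_{s\ne t}D_{s,t}<1$. The number $D_{s,t}$ is the error exponent of a genie-aided test, which classifies one vertex when all other labels are known.

This leaves open what happens when the minimum equals $1$. Since the data channel may vary with $n$, that case contains the whole transition of the success probability from $0$ to $1$. It also raises the question of whether the genie-aided test really decides exact recovery. We settle the critical case, and we show that the test misses exactly two phenomena.

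\subsection{Further Related Work}

Without vertex data, the threshold for two symmetric communities is due to \citet{ABH16} and \citet{MNS16}. The latter paper gives a necessary and sufficient condition for arbitrary edge probabilities, in terms of a single vertex, and is the model for the kind of statement sought here. \citet{AS15} found the threshold for the general SBM, including the case of equality for a positive connectivity matrix. \citet{ZL20} identified the square-root prefactor in the error of the genie-aided test and gave a rate-optimal algorithm. Recently, \citet{Z26} matched the genie's risk up to a constant factor by a spectral method, and \citet{LWY26} reached the first-order threshold by variational EM. Both assume positive connectivity and have no vertex data.

With vertex data, first-order thresholds were obtained by \citet{SN18} for two symmetric communities with discrete side information, and by \citet{AFW22} for Gaussian features. \citet{GJ24} showed that spectral methods can imitate the genie for two communities with side information. \citet{DFF23} and \citet{ADJP26} treat any fixed number of communities; the second paper discusses the differences between the two criteria. We know of no earlier criterion for general data channels that is valid at the threshold. A limit of the form $e^{-\Lambda}$ for the optimal success probability was recently proved by \citet{XH26} in a Gaussian model without a graph.

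Several of our tools are standard. A spectral estimate followed by local corrections goes back at least to \citet{AK97}. The use of Poisson degree profiles is from \citet{AS15}. Choosing a separate Chernoff parameter for each data value is the idea of \citet{ADJP26}, and our estimate of the prefactor uses exponential tilting, as in \citet{ZL20}.

\subsection{Our Contributions}

\begin{enumerate}
\item We prove that three explicit conditions are together necessary and sufficient for exact recovery (Theorem~\ref{thm:main}). No assumption is made on the data channel, and the connectivity matrix may have zero entries or equal columns.
\item For generic connectivity matrices, including all positive matrices with distinct columns, we show that the optimal success probability is $e^{-\Lambda_n}+o(1)$. Here $\Lambda_n/n$ is the error probability of the genie-aided Poisson test (Theorem~\ref{thm:window}).
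\item We give a near-linear-time algorithm whose success probability is within $o(1)$ of the optimum for all parameters (Theorem~\ref{thm:alg}).
\item We show that the achievability theorem of \citet{ADJP26} fails as stated (Example~\ref{ex:sym}), and we give its corrected form (Corollary~\ref{cor:CT}). It remains true when the columns of the connectivity matrix are distinct.
\end{enumerate}

\subsection{Paper Organization}

Section~\ref{sec:model} defines the model, and Section~\ref{sec:prelim} gathers the basic estimates. Section~\ref{sec:main} states the results and then presents the algorithm, the proof of sufficiency and the converse. Section~\ref{sec:conc} concludes.

\subsection{Notation}

We write $[k]=\{1,\dots,k\}$, $|d|$ for the $\ell_1$ norm of a vector, and $e_A$ for a coordinate vector. The abbreviation w.h.p.\ means with probability $1-o(1)$, and $O(n^{-\infty})$ denotes a term smaller than every power of $1/n$. The positive constants $c,C$ may change from line to line. They depend only on $k,P,\bQ$ and on the constants implicit in the hypotheses in force. We write $a\asymp b$ if $cb\le a\le Cb$. Inequalities are asserted for large $n$. We pass to subsequences freely, since a limit holds if every subsequence has a further subsequence along which it holds.

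\section{Models and Definitions}\label{sec:model}

Fix $k\ge2$, a prior $P=(p_1,\dots,p_k)$ with positive entries, and a symmetric matrix $\bQ\in[0,\infty)^{k\times k}$. Let $L=L_n\to\infty$ be such that $W_{st}:=LQ_{st}/n\le1$ for all $s,t$. For each $n$, let $P_1,\dots,P_k$ be probability measures on a measurable space, with densities $f_1,\dots,f_k$ with respect to a common measure. We call them the \emph{channel}. Both the space and the channel may depend on $n$ in any way. The setting of \citet{ADJP26} is $L=\log n$ with finite alphabets.

\begin{definition}
In the \emph{data block model} $(G,X,U)$, the labels $X_v$, $v\in[n]$, are i.i.d.\ with law $P$. Given $X$, each pair $vv'$ belongs to the edge set $E$ of $G$ with probability $W_{X_vX_{v'}}$, each $U_v$ has law $P_{X_v}$, and all these choices are independent.
\end{definition}

\begin{definition}
Write $x\equiv x'$ if the labelings $x,x'\in[k]^n$ differ by a permutation of $[k]$. Let
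\[
\Pi_n:=\sup_{\hat X}\PP\bigl(\hat X(G,U)\equiv X\bigr),
\]
where the estimator may use the model parameters. Exact recovery is \emph{solvable} if $\Pi_n\to1$.
\end{definition}

The next two definitions record the structure of $\bQ$ that enters the criterion.

\begin{definition}[Classes and symmetries]
Two distinct communities are \emph{twins} if their columns in $\bQ$ are equal. Grouping equal columns partitions $[k]$ into a set $\cC$ of \emph{classes}. Let $\bar s$ be the class of $s$, and $Z_v$ the class of $X_v$. For $A,B\in\cC$ the entries $Q_{sA}$ and $Q_{AB}$ are well defined. Put $p_A=\sum_{s\in A}p_s$ and $P_A=\sum_{s\in A}p_sP_s/p_A$, with density $f_A$. Then $(G,Z,U)$ is a DBM without twins, called the \emph{quotient}. The \emph{symmetry group} $\Gamma$ consists of the permutations $\tau$ of $\cC$ with $p_{\tau A}=p_A$ and $Q_{\tau A,\tau B}=Q_{AB}$ for all $A,B$.
\end{definition}

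\begin{definition}[Swaps]
Write $t\preceq s$ if $Q_{tr}\in\{0,Q_{sr}\}$ for every $r$. The matrix $\bQ$ is \emph{generic} if $t\preceq s$ holds only for $t=s$. A quadruple $(s,t,s',t')\in[k]^4$ is a \emph{swap} if
\[
t\preceq s,\qquad s'\preceq t',\qquad Q_{ts'}=0,\qquad Q_{ss'}Q_{tt'}>0 .
\]
\end{definition}

A positive matrix with distinct columns is generic. A generic matrix has neither twins nor swaps.

The \emph{degree profile} $d(v)\in\mathbb Z_+^{\cC}$ counts the neighbors of $v$ in each class, and we put $\xi_v=(d(v),U_v)$. The profile computed from another labeling $z$ is written $d^z(v)$. Let $\mu_s=(p_AQ_{sA})_{A\in\cC}$, which depends only on $\bar s$, and let $\Poi_s$ be the product Poisson law with mean $L\mu_s$. Finally let $M_s=\Poi_s\times P_s$, with density $m_s(d,u)=\Poi_s(d)f_s(u)$. Integrals over $(d,u)$ include the sum over $d$.

\section{Preliminaries}\label{sec:prelim}

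\begin{definition}[Overlap and Hellinger distance]
For finite measures $\nu,\nu'$ with densities $f,f'$, put
\[
\omega(\nu,\nu')=\int\min\{f,f'\},\qquad H^2(\nu,\nu')=\int\bigl(\sqrt f-\sqrt{f'}\bigr)^2 .
\]
\end{definition}

The overlap is monotone and subadditive in each argument. For probability measures, $\omega=1-\mathrm{TV}$, $\int\sqrt{ff'}=1-H^2/2$, and $\omega\ge\frac12(\int\sqrt{ff'})^2$.

For $\lambda\in[0,1]$ let
\[
\psi_{st}(\lambda)=\sum_{A\in\cC}\bigl(\lambda\mu_{sA}+(1-\lambda)\mu_{tA}-\mu_{sA}^\lambda\mu_{tA}^{1-\lambda}\bigr),
\]
where $x^\lambda y^{1-\lambda}$ means $0$ whenever $xy=0$. If $\bar s\ne\bar t$, then
\begin{equation}\label{eq:bhat}
\omega(M_s,M_t)\le\sum_d\sqrt{\Poi_s(d)\Poi_t(d)}=e^{-L\psi_{st}(1/2)}\le e^{-cL}.
\end{equation}
We will also use the identity
\begin{equation}\label{eq:shift}
\Poi_s(d+e_A)=\frac{L\mu_{sA}}{d_A+1}\,\Poi_s(d).
\end{equation}

\begin{definition}[Chernoff--TV divergence, \citealp{ADJP26}]
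For $s\ne t$,
\[
D_{\rm CT}(s,t)=-\log\int\min_{\lambda\in[0,1]}f_s(u)^\lambda f_t(u)^{1-\lambda}e^{-L\psi_{st}(\lambda)},
\qquad D_{s,t}=\liminf_{n\to\infty}\frac{D_{\rm CT}(s,t)}{\log n}.
\]
\end{definition}

The original definition has one Poisson coordinate per community. Merging the coordinates of twins does not change $\psi_{st}$, so the two definitions agree.

Apart from textbook probability, we use the following two results.

\begin{theorem}[\citealp{LR15}, Theorem 5.2]\label{thm:LR}
Let $\bA$ be the adjacency matrix of a graph on $n$ vertices whose edges are independent and have probabilities at most $D/n$, where $D\ge c\log n$. For each $r>0$ there is $C=C(r,c)$ such that $\|\bA-\E\bA\|\le C\sqrt D$ with probability at least $1-n^{-r}$.
\end{theorem}

\begin{theorem}[\citealp{HMT11}, Theorem 1.2]\label{thm:HMT}
Let $\bA$ be a real $n\times n$ matrix and $2\le k\le n/2$. The randomized SVD with $q$ power iterations returns a factored matrix $\hat\bA$ of rank at most $2k$ with
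\[
\E\|\bA-\hat\bA\|\le\Bigl(1+4\sqrt{2n/(k-1)}\Bigr)^{1/(2q+1)}\sigma_{k+1}(\bA),
\]
where $\sigma_{k+1}$ is the $(k+1)$-th largest singular value.
\end{theorem}

The next lemma says that boundedly many vertices behave like independent samples from the laws $M_s$, with small \emph{relative} error. For $v\in S\subseteq[n]$, define $\xi_v^S$ like $\xi_v$, but counting only neighbors outside $S$. A \emph{marking} is a family of measurable sets $(B_s)_{s\in[k]}$. A vertex $v$ is \emph{marked} if $\xi_v\in B_{X_v}$, and the \emph{mass} of the marking is $\beta=\sum_sp_sM_s(B_s)$.

Let $\mathcal E$ be the event that each class $A$ has size within $n^{2/3}$ of $np_A$ and all degrees are at most $\log^2n$. If $L=O(\log n)$, Chernoff bounds give $\PP(\mathcal E^c)=O(n^{-\infty})$.

\begin{lemma}\label{lem:local}
Let $L=O(\log n)$ and fix integers $j\ge i\ge1$.
\begin{enumerate}[(a)]
\item Uniformly over sets $S$ of $j$ vertices, labels $(s_v)_{v\in S}$, graphs $F$ on $S$ and measurable $B$,
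\begin{multline*}
\PP\bigl(X_S=(s_v),\ G[S]=F,\ (\xi^S_v)_{v\in S}\in B\bigr)\\
=(1+o(1))\prod_{v\in S}p_{s_v}\prod_{vv'\in F}W_{s_vs_{v'}}\Bigl(\bigotimes_{v\in S}M_{s_v}\Bigr)(B)+O(n^{-\infty}).
\end{multline*}
\item For a marking of mass $\beta$, the expected number of connected $j$-vertex sets with at least $i$ marked vertices is at most $n^{1+o(1)}\beta^i+o(1)$. The expected number of triangles with a marked vertex is at most $n^{o(1)}\beta+o(1)$.
\item If $n\beta=O(1)$, the probability that no vertex is marked is $e^{-n\beta}+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Condition on all labels, with class sizes as in $\mathcal E$. The edges inside $S$, the data, and the numbers of edges from each $v\in S$ to each class $A$ outside $S$ are independent. Each of these numbers is binomial with parameters $np_A+O(n^{2/3})$ and $LQ_{s_vA}/n$. At arguments up to $\log^2n$, its mass function is $1+O(n^{-1/3}\log^2n)$ times the Poisson one. Larger arguments have probability $O(n^{-\infty})$ under both laws. The non-edges inside $S$ contribute a factor $1+o(1)$.

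(b) Given $F$ and the labels on $S$, the profile in $\xi_v$ is the profile in $\xi^S_v$ plus a fixed vector of norm less than $j$. If $F$ has positive probability, this vector is supported on coordinates $A$ with $\mu_{s_vA}>0$. By \eqref{eq:shift}, the set of values of $\xi^S_v$ that make $v$ marked has $M_{s_v}$-measure at most $n^{o(1)}\beta+O(n^{-\infty})$. Hence, if $F$ has $e(F)$ edges,
\begin{equation}\label{eq:marked}
\PP\bigl(G[S]=F\text{ and $i$ given vertices of $S$ are marked}\bigr)\le n^{-e(F)+o(1)}\beta^i+O(n^{-\infty}).
\end{equation}
Now sum over $S$ and $F$, using $e(F)\ge j-1$ for connected $F$.

(c) Consider the $j$-th factorial moment of the number of marked vertices. Tuples that span no edge contribute $(n\beta)^j+o(1)$ by (a). The others contribute $o(1)$ by \eqref{eq:marked}. The method of moments gives the claim.
\end{proof}

Let $w(x)$ be the joint density of $\{X=x\}$ and the observed $(G,U)$, so that the posterior is proportional to $w$. We compare it with a weight in which only adjacent vertices interact:
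\[
g(x)=\prod_vp_{x_v}e^{-L|\mu_{x_v}|}f_{x_v}(U_v)\prod_{vv'\in E}Q_{x_vx_{v'}} .
\]
Changing $X_v$ from $s$ to $t$ multiplies $g(X)$ by $p_tm_t(\xi_v)/(p_sm_s(\xi_v))$. If $S=\{v,v'\}$ is an edge, changing its labels from $(s,s')$ to $(t,t')$ multiplies $g(X)$ by
\begin{equation}\label{eq:pair}
\frac{bb'Q_{tt'}}{aa'Q_{ss'}},\qquad\text{where}\quad
\begin{aligned}
a&=p_sm_s(\xi_v^S),& a'&=p_{s'}m_{s'}(\xi^S_{v'}),\\
b&=p_tm_t(\xi_v^S),& b'&=p_{t'}m_{t'}(\xi^S_{v'}).
\end{aligned}
\end{equation}
For changes on disjoint sets with no edge between them, the factors multiply.

\begin{lemma}\label{lem:weights}
Let $L=O(\log n)$. On $\mathcal E$, every $x$ that differs from $X$ at no more than $n^{1/5}$ vertices satisfies $w(x)/w(X)=(1+O(n^{-1/10}))\,g(x)/g(X)$.
\end{lemma}

\begin{proof}
We have $w(x)=(L/n)^{|E|}g(x)r(x)$, where
\[
r(x)=\prod_ve^{L|\mu_{x_v}|}\prod_{vv'\notin E}(1-W_{x_vx_{v'}}).
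\]
For any such $x$, any $v$ and any $s$, the sum of $\log(1-W_{sx_{v'}})$ over the non-neighbors $v'$ of $v$ equals $-L|\mu_s|+O(Ln^{-1/3})$. So changing one label changes $\log r$ by $O(Ln^{-1/3})$, and $n^{1/5}$ changes alter it by $O(n^{-1/10})$.
\end{proof}

\section{Main theoretical results}\label{sec:main}

\subsection{A refined Chernoff--TV estimate}

We first determine the overlap of two weighted Poisson laws up to a constant factor, uniformly in the weights. Fix $s\ne t$ and $\gamma,\gamma'>0$. Put $a=\gamma\Poi_s$, $b=\gamma'\Poi_t$ and
\[
J(\lambda)=\sum_da(d)^\lambda b(d)^{1-\lambda}=\gamma^\lambda(\gamma')^{1-\lambda}e^{-L\psi_{st}(\lambda)} .
\]
Then $\omega(a,b)\le J(\lambda)$ for every $\lambda$, and $J(0)\le\gamma'$. Let $\lambda^*$ minimize $J$ on $[0,1]$, with $\lambda^*=0$ if $J$ is constant.

\begin{lemma}\label{lem:tilt}
The following hold uniformly in $\gamma,\gamma'$.
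\begin{enumerate}[(a)]
\item $\omega(a,b)\asymp J(\lambda^*)\big/\bigl(1+\lambda^*(1-\lambda^*)\sqrt L\bigr)$.
\item If $t\not\preceq s$, then for each $\varepsilon>0$ there is $c_\varepsilon>0$ with
$\sum_da\one{a\le b}\le\varepsilon\,\omega(a,b)+\gamma'e^{-c_\varepsilon L}$.
\item If $t\not\preceq s$ and $L=O(\log n)$, then $\omega(a,b/n)\le e^{-cL}\bigl(\omega(a,b)+\gamma'/n\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $\mu_{sA}=\mu_{tA}$ whenever both are positive. Then $a/b$ is constant on the common support, so $\lambda^*\in\{0,1\}$ and $\omega(a,b)=J(\lambda^*)$. If $t\not\preceq s$, some $A$ has $\mu_{sA}=0<\mu_{tA}$. Hence $J(0)\le\gamma'e^{-cL}$, which gives (b) and (c).

Otherwise $(\log J)''\asymp L$ on $[0,1]$. Write $\lambda=\lambda^*$. Under the tilted law $a^\lambda b^{1-\lambda}/J(\lambda)$, the coordinates of $d$ are independent Poisson variables with means $L\mu_{sA}^\lambda\mu_{tA}^{1-\lambda}$. The variable $Y=\log(a/b)$ is an affine function of them with fixed slopes. It has mean $(\log J)'(\lambda)$ and variance $(\log J)''(\lambda)$. By the Berry--Esseen theorem its distribution function is within $C/\sqrt L$ of the corresponding Gaussian one. In particular, each unit interval has probability at most $C/\sqrt L$. Moreover,
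\[
\omega(a,b)=J(\lambda)\,\E\min\{e^{(1-\lambda)Y},e^{-\lambda Y}\}.
\]

(a) The expectation is at most $1$. Summing over unit intervals bounds it also by $C/(\lambda(1-\lambda)\sqrt L)$. For the lower bound assume $\lambda\le1/2$, by symmetry. If $\lambda=0$, then $\E Y\ge0$ and the expectation is at least $\PP(Y\ge0)\ge1/3$. If $\lambda>0$, then $\E Y=0$. Put $\ell=\min\{1/\lambda,\sqrt L\}$. For a large constant $C_1$, Berry--Esseen gives $\PP(0\le Y\le C_1\ell)\ge c\ell/\sqrt L$, and on this event the integrand is at least $e^{-C_1}$.

(b) Let $0<\delta\le1/2$. If $\lambda>\delta$, strong convexity of $\log J$ gives $J(\lambda)\le\gamma'e^{-c\delta^2L}$, and the sum is at most $J(\lambda)$. If $\lambda\le\delta$, then by (a) the sum equals
\[
J(\lambda)\,\E\bigl[e^{(1-\lambda)Y}\one{Y\le0}\bigr]\le CJ(\lambda)/\sqrt L\le C(\delta+L^{-1/2})\,\omega(a,b).
\]
Take $\delta$ small in terms of $\varepsilon$.

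(c) Let $\lambda_1$ minimize $J_1(y)=J(y)n^{y-1}$ on $[0,1]$, so that $\omega(a,b/n)\le J_1(\lambda_1)$. If $\lambda_1>1/2$, strong convexity gives $J_1(\lambda_1)\le e^{-cL}\gamma'/n$. Suppose $\lambda_1\le1/2$. For $y\le3/4$ we have $J(y)\ge n^{1/4}J_1(\lambda_1)$, and for $y\ge3/4$ we have $J(y)\ge J_1(y)\ge e^{cL}J_1(\lambda_1)$. Since $L=O(\log n)$, it follows that $J_1(\lambda_1)\le e^{-cL}J(\lambda)\le C\sqrt Le^{-cL}\omega(a,b)$. Decreasing $c$ gives (c).
\end{proof}

Apply (a) with $\gamma=f_s(u)$ and $\gamma'=f_t(u)$, and call the minimizer $\lambda_u$. Integration gives
\begin{equation}\label{eq:refined}
\omega(M_s,M_t)\asymp\int_{f_sf_t>0}\frac{f_s(u)^{\lambda_u}f_t(u)^{1-\lambda_u}e^{-L\psi_{st}(\lambda_u)}}{1+\lambda_u(1-\lambda_u)\sqrt L}.
\end{equation}
Without its denominator, the integral is $e^{-D_{\rm CT}(s,t)}$.

\subsection{Exact recovery criterion for the DBM}

The criterion involves three quantities:
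\begin{align*}
\Lambda_n&=n\Bigl(1-\int\max_sp_sm_s\Bigr),\\
\Xi_n&=nL\sum_{\text{swaps }(s,t,s',t')}\omega(M_s\times M_{s'},\,M_t\times M_{t'}),\\
h_\tau&=\sum_{A\in\cC}p_AH^2(P_A,P_{\tau A}),\qquad\tau\in\Gamma .
\end{align*}
The ratio $\Lambda_n/n=\int\min_t\sum_{s\ne t}p_sm_s$ is the Bayes error of the test among $M_1,\dots,M_k$. Thus
\begin{equation}\label{eq:Lambda}
\Lambda_n\asymp n\max_{s\ne t}\omega(M_s,M_t),
\end{equation}
and \eqref{eq:refined} evaluates the right side. For a swap, $\Delta=|\mu_s|-|\mu_t|$ and $\Delta'=|\mu_{t'}|-|\mu_{s'}|$ are positive. We have $\Poi_s=e^{-L\Delta}\Poi_t$ on the support of $\Poi_t$, and $\Poi_{t'}=e^{-L\Delta'}\Poi_{s'}$ on the support of $\Poi_{s'}$. Hence
\begin{equation}\label{eq:swap}
\omega(M_s\times M_{s'},M_t\times M_{t'})=\omega\bigl(e^{-L\Delta}P_s\times P_{s'},\ e^{-L\Delta'}P_t\times P_{t'}\bigr).
\end{equation}

\begin{theorem}[Necessary and sufficient condition]\label{thm:main}
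Exact recovery is solvable if and only if all of the following hold.
\begin{enumerate}
\item[\rm(C1)] $\Lambda_n\to0$.
\item[\rm(C2)] $\Xi_n\to0$.
\item[\rm(C3)] For every $\tau\in\Gamma$, every $s\in[k]$ and all distinct $t,t'\in\tau\bar s$, with the convention $1/0=\infty$,
\[
\min\Bigl\{n\,\omega(P_s,P_t),\ n\,\omega(P_s,P_{t'}),\ \frac1{nh_\tau}\Bigr\}\to0 .
\]
\end{enumerate}
\end{theorem}

Condition (C1) excludes ambiguous vertices. Condition (C2) excludes edges whose ends can be relabeled together but not separately; it is vacuous if $\bQ$ is positive or generic. Condition (C3) says that a symmetry which the data cannot detect must not split a community in two; it is vacuous if there are no twins.

\begin{theorem}[Critical window]\label{thm:window}
If $\bQ$ is generic, then $\Pi_n=e^{-\Lambda_n}+o(1)$.
\end{theorem}

\begin{theorem}[Efficient achievability]\label{thm:alg}
For every $\bQ$, the algorithm of Subsection~\ref{sub:alg} outputs $\hat X\equiv X$ with probability $\Pi_n-o(1)$. Given the values $f_s(U_v)$, it uses $O((n+|E|)\log^2n)$ arithmetic operations.
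\end{theorem}

Since the sequence of channels is arbitrary, both $o(1)$ terms are uniform over channels. Theorem~\ref{thm:alg} is proved in Subsection~\ref{sub:alg}. Theorems~\ref{thm:main} and~\ref{thm:window} are proved in Subsections~\ref{sub:suff} and~\ref{sub:conv}.

\begin{corollary}[Corrected Chernoff--TV threshold]\label{cor:CT}
Let $L=\log n$. If $\min_{s\ne t}D_{s,t}<1$, exact recovery is not solvable. If $\min_{s\ne t}D_{s,t}>1$, it is solvable if and only if {\rm(C3)} holds. In the latter case {\rm(C3)} holds automatically if there are no twins or if $\Gamma$ is trivial.
\end{corollary}

\begin{proof}
By \eqref{eq:refined}, $\omega(M_s,M_t)=n^{o(1)}e^{-D_{\rm CT}(s,t)}$. So (C1) fails in the first case. In the second case $\Lambda_n\le n^{-\varepsilon}$ for some $\varepsilon>0$. The overlap in \eqref{eq:swap} is at most $\omega(M_s,M_t)$, so $\Xi_n\le CL\Lambda_n\to0$. Finally, when $\tau$ is the identity, one of $t,t'$ is a twin of $s$, say $t$. Then $\omega(P_s,P_t)=\omega(M_s,M_t)$, so this instance of (C3) follows from (C1).
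\end{proof}

\begin{example}[Failure above the Chernoff--TV threshold]\label{ex:sym}
Let $L=\log n$,
\[
P=\bigl(\tfrac14,\tfrac14,\tfrac12\bigr),\qquad
\bQ=\begin{pmatrix}9&9&1\\9&9&1\\1&1&9\end{pmatrix},
\]
and let $P_1,P_2,P_3$ be Bernoulli laws with means $n^{-2}$, $1-n^{-2}$ and $1/2$. Then $D_{1,2}=2$ because of the data, and $D_{1,3}=D_{2,3}=2$ because of the graph. Theorem~4.4 of \citet{ADJP26} therefore asserts that exact recovery is solvable.

However, the classes $\{1,2\}$ and $\{3\}$ form a symmetric SBM, and in both of them the data are independent fair bits. Even given the unordered partition into classes, each part is the class $\{1,2\}$ with posterior probability $1/2$. An estimator must guess which part to split, so $\Pi_n\le1/2+o(1)$. Here (C1) and (C2) hold, and (C3) fails for $(s,t,t')=(3,1,2)$.
\end{example}

\begin{example}[Failure caused by an edge]\label{ex:edge}
Let $P=(\frac12,\frac12)$ and $\bQ=\left(\begin{smallmatrix}2&2\\2&0\end{smallmatrix}\right)$, so that community $2$ is an independent set. Let each label be erased with probability $\epsilon_n$ and revealed otherwise. The only swap is $(1,2,2,1)$, and
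\[
\Lambda_n=\tfrac12n\epsilon_ne^{-L},\qquad \Xi_n=nL\epsilon_n^2e^{-L}.
\]
For $L=\log n$, the genie-aided test is w.h.p.\ correct at every vertex as soon as $\epsilon_n\to0$. Yet exact recovery is solvable if and only if $\epsilon_n\sqrt{\log n}\to0$. The obstruction is an erased vertex of community $1$ whose only neighbor in community $2$ is also erased.
\end{example}

The next corollary decides the boundary case of the noisy-erasure model of \citet{ADJP26}, for positive $\bQ$ with distinct columns.

\begin{corollary}[Polynomial noise]\label{cor:poly}
Let $L=\log n$ and let $\bQ$ be positive with distinct columns. Suppose the alphabet is fixed and finite, and each $f_s(u)$ is either $0$ for all $n$ or of order $n^{-\alpha_{us}}$, with $\alpha_{us}\ge0$ fixed. Exact recovery is solvable if and only if, for all $s\ne t$ and all $u$ with $f_s(u)f_t(u)>0$, the quantity
\[
\max_{\lambda\in[0,1]}\bigl[\lambda\alpha_{us}+(1-\lambda)\alpha_{ut}+\psi_{st}(\lambda)\bigr]
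\]
either exceeds $1$, or equals $1$ and is attained in the open interval $(0,1)$.
\end{corollary}

\begin{proof}
Only (C1) matters. Replacing $f_s(u)$ by $n^{-\alpha_{us}}$ changes overlaps by bounded factors. By Lemma~\ref{lem:tilt}(a), a symbol with maximum value $D$ contributes order $n^{-D}/\sqrt{\log n}$ to $\omega(M_s,M_t)$ if the maximizer is interior, and order $n^{-D}$ otherwise.
\end{proof}

\begin{example}[The window for erased labels]
Take two equally likely communities with $\bQ=\left(\begin{smallmatrix}a&b\\b&a\end{smallmatrix}\right)$, $a>b>0$, and erasure probability $\epsilon_n$. Tilting at $\lambda=1/2$ gives
\[
\Lambda_n=\tfrac12n\epsilon_n\,e^{-L(\sqrt a-\sqrt b)^2/2}\;\E\,(b/a)^{|N|/2},
\]
where $N$ is the difference of two independent Poisson variables with mean $L\sqrt{ab}/2$. By the local limit theorem and Theorem~\ref{thm:window},
\[
\Pi_n=\exp\Biggl(-\frac{\sqrt a+\sqrt b}{2(\sqrt a-\sqrt b)}\cdot\frac{n\epsilon_n\,e^{-L(\sqrt a-\sqrt b)^2/2}}{\sqrt{2\pi L\sqrt{ab}}}\Biggr)+o(1).
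\]
\end{example}

\subsection{An algorithm with optimal success probability}\label{sub:alg}

The algorithm builds a short list of labelings and returns the one whose partition is most probable. Put $K=\lceil\log\log n\rceil$ and $c_0=1/(4+4\max_s|\mu_s|)$. Let $C_0>c_0$ be a large constant and $\rho>0$ a small one, both fixed in the proof of Lemma~\ref{lem:init}.

\medskip
\noindent{\sc List Algorithm for the DBM}
\begin{enumerate}
\item \textbf{Class estimation.} Compute $\hat z\in\cC^n$ as follows. (If $|\cC|=1$ there is nothing to compute.)
\begin{itemize}
\item If $L<c_0\log n$, let $\hat z_v$ be the class of a label maximizing $f_s(U_v)$.
\item Otherwise apply Theorem~\ref{thm:HMT} to the adjacency matrix with $q=\lceil\log n\rceil$. Repeat $|\cC|$ times: pick a uniformly random unassigned vertex, and form a new cluster from the unassigned vertices whose rows of $\hat\bA$ are within Euclidean distance $\rho L/\sqrt n$ of its row. Assign leftover vertices arbitrarily. Name the clusters so that their proportions, and their edge densities multiplied by $n/L$, best fit $(p_A)$ and $(Q_{AB})$ in maximum norm. Then perform $\lceil\log_2n\rceil+1$ rounds of the simultaneous update
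\[
\hat z_v\leftarrow\arg\min_{A\in\cC}|d^{\hat z}(v)-L\mu_A| .
\]
\end{itemize}
Run Steps 2 and 3 for each $z\in\{\sigma\hat z:\sigma\in\Gamma\}$. If $L\ge C_0\log n$, replace them by drawing $\lceil\log^2n\rceil$ labelings, in which the $x_v\in z_v$ are independent with probabilities proportional to $p_{x_v}f_{x_v}(U_v)$. Any draw whose weights all vanish is skipped.
\item \textbf{Robust classification.} Set
\begin{equation}\label{eq:robust}
\hat x_v\in\arg\max_{s\in[k]}\ \max_{d:\,|d-d^z(v)|\le2K}m_s(d,U_v).
\end{equation}
\item \textbf{Sampling.} Let $\hat\xi_v=(d^{\hat x}(v),U_v)$. Let $T$ be the set of vertices $v$ for which some $t\ne\hat x_v$ satisfies $p_tm_t(\hat\xi_v)\ge p_{\hat x_v}m_{\hat x_v}(\hat\xi_v)/(2\log n)$. If $G[T]$ is a forest, draw $\lceil\log^2n\rceil$ independent labelings, with probabilities proportional to $g$, among those that agree with $\hat x$ outside $T$.
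\item \textbf{Return} the drawn labeling that maximizes $\bar w(x)=\sum_{x'\equiv x}w(x')$, breaking ties by the lexicographic order on partitions. If none was drawn, return any labeling.
\end{enumerate}

Sampling on a forest takes linear time by dynamic programming, and so does one evaluation of $\bar w$. Distances between rows of $\hat\bA$ are read from its factors. The operation count in Theorem~\ref{thm:alg} follows.

Call two elements of $\cC^n$ \emph{close} if every vertex has at most $K$ neighbors at which they differ.

\begin{lemma}\label{lem:init}
If $L\ge c_0\log n$, then w.h.p.\ $\hat z$ is close to $\tau Z$ for some $\tau\in\Gamma$, and $\hat z=\tau Z$ if $L\ge C_0\log n$. If $L<c_0\log n$ and $\Lambda_n=O(1)$, then w.h.p.\ $\hat z$ is close to $Z$.
\end{lemma}

\begin{proof}
Assume $|\cC|\ge2$. First let $L<c_0\log n$. The term $d=0$ shows that $\omega(M_s,M_t)\ge n^{-1/4}\omega(P_s,P_t)$. By \eqref{eq:Lambda}, the errors of $\hat z$ form a marking of mass $O(n^{-3/4})$. By Lemma~\ref{lem:local}(b), w.h.p.\ no vertex has two marked neighbors.

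Now let $L\ge c_0\log n$ and $\bar\bA=(W_{X_vX_{v'}})_{v,v'}$. This matrix has rank at most $k$ and differs from $\E[\bA\mid X]$ only on the diagonal. By Theorem~\ref{thm:LR}, w.h.p.\ $\|\bA-\bar\bA\|\le C\sqrt L$. By Theorem~\ref{thm:HMT} and Markov's inequality, w.h.p.
\[
\|\hat\bA-\bar\bA\|_F^2\le3k\|\hat\bA-\bar\bA\|^2\le L^{3/2}.
\]
For small $\rho$, w.h.p.\ rows of $\bar\bA$ from different classes are at distance at least $2\rho L/\sqrt n$. All but $O(n/\sqrt L)$ rows of $\hat\bA$ lie within $\rho L/(3\sqrt n)$ of the corresponding row of $\bar\bA$. W.h.p.\ every random pick is such a row, so the clusters agree with the classes outside a set $S_0$ of $o(n)$ vertices. At most $\|\bA\|\sqrt{n|S_0|}=o(nL)$ edges meet $S_0$. Hence the empirical proportions and scaled densities converge to their true values. After naming, $\hat z$ therefore agrees with $\tau Z$ outside $S_0$ for some $\tau\in\Gamma$. The update respects $\Gamma$, so in analyzing it we may take $\tau$ to be the identity.

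Put $\eta=\frac18\min_{A\ne B}|\mu_A-\mu_B|$, and call $v$ \emph{atypical} if $|d(v)-L\mu_{Z_v}|>\eta L$. By Chernoff bounds this has probability at most $e^{-cL}$, also under the Poisson laws. Choose $C_0$ so that w.h.p.\ no vertex is atypical when $L\ge C_0\log n$. For smaller $L$, the atypical vertices form a marking of mass at most $n^{-c}$. By Lemma~\ref{lem:local}(b) with a fixed $i>1/c$, w.h.p.\ every vertex has fewer than $i\le K$ atypical neighbors.

Let $S$ and $S'$ be the sets of mislabeled typical vertices before and after a round, and suppose $|S|=o(n)$. A typical vertex with fewer than $\eta L$ neighbors in $S$ satisfies $|d^{\hat z}(v)-L\mu_{Z_v}|\le3\eta L+2K<4\eta L$, so it is labeled correctly. Thus $(\bA\mathbf 1_S)_v\ge\eta L$ for $v\in S'$, while $(\bar\bA\mathbf 1_S)_v=o(L)$. It follows that
\[
|S'|(\eta L/2)^2\le\|\bA-\bar\bA\|^2|S|\le CL|S| ,
\]
so $|S'|\le|S|/2$. After the last round only atypical vertices can be mislabeled.
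\end{proof}

Later we will run \eqref{eq:robust} with a channel other than the true one. A \emph{working channel} is a family of probability densities $\tilde f_s$ with $f_s\le C\tilde f_s$. Quantities computed from it carry a tilde, while probabilities and masses of markings still refer to the true channel. Call $v$ \emph{fragile} if there are $t\ne X_v$ and $d'$ with
\[
|d'-d(v)|\le4K,\qquad \tilde m_t(d',U_v)\ge\tilde m_{X_v}(\xi_v)/\log^2n .
\]

\begin{lemma}\label{lem:fragile}
Let $L=O(\log n)$, and apply \eqref{eq:robust} with $\tilde m$ in place of $m$.
\begin{enumerate}[(a)]
\item If $z$ is close to $Z$, then $\hat x_v=X_v$ at every vertex that is not fragile.
\item The fragile vertices form a marking of mass at most $n^{-1+o(1)}\tilde\Lambda_n$.
\item If $\tilde\Lambda_n=O(1)$, then w.h.p.\ there are at most $n^{1/10}$ fragile vertices, their pairwise distances are at least $4$, and none lies in a triangle.
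\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $|d^z(v)-d(v)|\le2K$. So the score of $X_v$ is at least $\tilde m_{X_v}(\xi_v)$, and if $v$ is not fragile every other score is smaller.

(b) Fix $s\ne t$ and the difference $d'-d$; there are $n^{o(1)}$ choices. Let $d''$ be the coordinatewise minimum of $d$ and $d'$, which is then a fixed translate of $d$. By \eqref{eq:shift},
\[
\tilde m_s(d,u)\le(CL)^{4K}\tilde m_s(d'',u),\qquad \tilde m_t(d',u)\le(CL)^{4K}\tilde m_t(d'',u),
\]
and $(CL)^{4K}=n^{o(1)}$. Where $\tilde m_t(d',u)\ge\tilde m_s(d,u)/\log^2n$, this gives
\[
m_s(d,u)\le n^{o(1)}\min\{\tilde m_s(d'',u),\tilde m_t(d'',u)\}.
\]
Integrate and use \eqref{eq:Lambda}.

(c) This follows from (b), Lemma~\ref{lem:local}(b) and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $\pi$ be the posterior law of $X$. Let $x^*$ maximize $\bar w$ over all labelings, with ties broken as in Step~4, so that $\PP(x^*\equiv X)=\Pi_n$. The algorithm succeeds whenever $x^*\equiv X$ and $X$ is drawn. At most $k!$ labelings are equivalent to $x^*$, so
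\[
\PP\bigl(x^*\equiv X,\ \pi(X)<1/\log n\bigr)\le k!/\log n .
\]
It therefore suffices to show that, outside an event of probability $o(1)$, the inequality $\pi(X)\ge1/\log n$ implies that $X$ is drawn.

Suppose $L\ge C_0\log n$. W.h.p.\ one of the labelings $z$ equals $Z$. Its draws follow the posterior conditioned on $Z$, so each equals $X$ with probability at least $\pi(X)$. There are $\lceil\log^2n\rceil$ draws, and the claim follows.

Suppose $L<C_0\log n$. If $\Lambda_n\to\infty$, then $\Pi_n\to0$ by Proposition~\ref{prop:conv}(a), whose proof does not use the algorithm, and the theorem is trivial. So assume $\Lambda_n=O(1)$. Work on $\mathcal E$ and on the events of Lemmas~\ref{lem:init} and~\ref{lem:fragile}(c), with $\tilde f=f$. Take $z$ close to $Z$, and suppose $\pi(X)\ge1/\log n$.

If $\hat x_v\ne X_v$, then $v$ is fragile and its neighbors are not, so $\hat\xi_v=\xi_v$. Changing $X_v$ to $\hat x_v$ multiplies $w(X)$ by at most $\log n$, so $v\in T$ by Lemma~\ref{lem:weights}. Hence $X$ agrees with $\hat x$ outside $T$.

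If neither $v$ nor any neighbor is fragile, then $\hat x_v=X_v$ and $\hat\xi_v=\xi_v$, so $v\notin T$. Hence $T$ lies in the union of the closed neighborhoods of the fragile vertices. This union induces disjoint stars and has at most $n^{1/5}$ vertices. So $G[T]$ is a forest, and by Lemma~\ref{lem:weights} each draw equals $X$ with probability at least $1/(2\log n)$. The claim follows.
\end{proof}

\subsection{Proof of Sufficiency}\label{sub:suff}

In view of Theorem~\ref{thm:alg}, we need only bound $\Pi_n$ from below. The estimators in this subsection may be inefficient and may depend on the subsequence under consideration.

We first show that pairs of vertices matter only through swaps. Given a working channel, call an edge \emph{bad} if some change of both its labels does not decrease $\tilde g(X)$, although no change of just one of them increases $\tilde g(X)$.

\begin{lemma}\label{lem:pairs}
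If $L=O(\log n)$ and $\tilde\Lambda_n=O(1)$, the expected number of bad edges is at most $C\tilde\Xi_n+o(1)$.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:local}(a) and $f_s\le C\tilde f_s$, and then drop the tildes. In the notation of \eqref{eq:pair}, the expectation is at most $o(1)$ plus $CnL$ times a sum of integrals $\iint aa'$. The sum is over $t\ne s$ and $t'\ne s'$, and each integral is over the region
\[
0<aa'Q_{ss'}\le bb'Q_{tt'},\qquad ba'Q_{ts'}\le aa'Q_{ss'},\qquad ab'Q_{st'}\le aa'Q_{ss'} .
\]
Let $\kappa$ be the largest ratio of two positive entries of $\bQ$. The part where $a\le\kappa b$ and $a'\le\kappa b'$ has integral $O(n^{-2})$ by \eqref{eq:Lambda}, which is negligible. By symmetry between the two ends, it remains to treat the part where $a'>\kappa b'$.

There the first inequality gives $Q_{tt'}>0$, $b>0$ and $aa'\le\kappa bb'$, hence $a\le b$. The first two give $a'Q_{ts'}\le b'Q_{tt'}$, which forces $Q_{ts'}=0$. The integral over this part is at most $\kappa I$, where
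\[
I=\iint_{a\le b,\ b'\le a'}\min\{aa',bb'\}.
\]
If $(s,t,s',t')$ is a swap, then $nLI\le C\Xi_n$. Otherwise $t\not\preceq s$ or $s'\not\preceq t'$. In the first case, integrate over the second vertex, using $\int a'\le1$ and $\int_{b'\le a'}b'\le C/n$. Lemma~\ref{lem:tilt}(c), applied for each $u$, then gives
\[
I\le C\int\min\{a,b/n\}\le Ce^{-cL}/n .
\]
In the second case, integrating over the first vertex gives $I\le C\int\min\{b',a'/n\}\le Ce^{-cL}/n$ in the same way. In both cases $nLI\to0$.
\end{proof}

The graph identifies the classes only up to $\Gamma$, and the data may be too weak to remove this ambiguity. We handle this by averaging the channel over the unresolved symmetries. The next lemma bounds the cost.

\begin{lemma}\label{lem:sym}
Suppose there are no twins, and identify $\cC$ with $[k]$. Let $\Gamma'$ be a subgroup of $\Gamma$. Put $h=\max_{\tau\in\Gamma'}h_\tau$ and $\tilde f_s=|\Gamma'|^{-1}\sum_{\tau\in\Gamma'}f_{\tau s}$, which is a working channel.
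\begin{enumerate}[(a)]
\item $\tilde\Lambda_n\le C\Lambda_n+Cnhe^{-cL}$ and $\tilde\Xi_n\le4\Xi_n+Cnhe^{-cL}$.
\item Let $\bQ$ be generic, $\Lambda_n=O(1)$ and $nh\le e^{o(L)}$. Then any rule that selects a maximizer of $p_s\tilde m_s$ has error probability at most $(\Lambda_n+o(1))/n$ in the test among $M_1,\dots,M_k$ with prior $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\sigma,\tau\in\Gamma'$ we have $H^2(P_{\sigma s},P_{\tau s})\le Ch$. By convexity, $H^2(P_s,\tilde P_s)\le Ch$.

(a) By subadditivity it suffices to bound $\omega(\Poi_s\times P_{\sigma s},\Poi_t\times P_{\tau t})$ for $s\ne t$. The data values with $f_{\sigma s}\le4f_{\tau s}$ contribute at most
\[
4\,\omega(\Poi_s\times P_{\tau s},\Poi_t\times P_{\tau t})=4\,\omega(M_{\tau s},M_{\tau t})\le C\Lambda_n/n ,
\]
where the equality comes from permuting the Poisson coordinates by $\tau$. The values with $f_{\tau t}\le4f_{\sigma t}$ are treated in the same way. On the remaining set $B$ we have $f_{\sigma s}\le4(\sqrt{f_{\sigma s}}-\sqrt{f_{\tau s}})^2$, so $P_{\sigma s}(B)\le Ch$. Likewise $P_{\tau t}(B)\le Ch$. Bound the minimum by the geometric mean. By Cauchy--Schwarz and \eqref{eq:bhat}, $B$ contributes at most $Che^{-cL}$. This proves the first inequality.

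For the second, note that $\tilde f_s\le2f_s+2(\sqrt{\smash[b]{\tilde f_s}}-\sqrt{f_s})^2$. So $\tilde P_s\times\tilde P_{s'}$ is at most $4P_s\times P_{s'}$ plus a measure of total mass at most $Ch$, and similarly for $t,t'$. Insert this in \eqref{eq:swap} and use $\Delta,\Delta'>0$.

(b) Write $a=p_sm_s$ and $b=p_tm_t$, and define $\tilde a,\tilde b$ likewise. The error exceeds $\Lambda_n/n$ by at most
\[
\sum_{s\ne t}\int(a-b)\one{a>b,\ \tilde a\le\tilde b}.
\]
Fix $\varepsilon\in(0,1/2)$ and let $B_s=\{u:|f_s-\tilde f_s|>\varepsilon\tilde f_s\}$. Then $\tilde P_s(B_s)\le Ch/\varepsilon^2$. We split the integral into three parts.
\begin{itemize}
\item If $u\notin B_s\cup B_t$, the integrand is at most $2\varepsilon\min\{\tilde a,\tilde b\}$.
\item If $u\in B_t$, it is at most $C\tilde a\one{\tilde a\le\tilde b}$. By Lemma~\ref{lem:tilt}(b), this part is at most $C\varepsilon\tilde\Lambda_n/n+C\tilde P_t(B_t)e^{-c_\varepsilon L}$.
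\item If $u\in B_s\setminus B_t$, then on the region of integration $\tilde b\le2b<2a\le C\tilde a$ and $a\le C\tilde b$. So the integrand is at most $C\tilde b\one{\tilde b\le C\tilde a}$. By Lemma~\ref{lem:tilt}(b) with $s$ and $t$ exchanged, this part is at most $C\varepsilon\tilde\Lambda_n/n+C\tilde P_s(B_s)e^{-c_\varepsilon L}$.
\end{itemize}
By (a), $\tilde\Lambda_n=O(1)$. So $n$ times the excess is at most $C\varepsilon+C\varepsilon^{-2}nhe^{-c_\varepsilon L}=C\varepsilon+o(1)$. Let $\varepsilon\to0$.
\end{proof}

We need two facts about $h_\tau$, valid with or without twins. By Minkowski's inequality and the invariance of $(p_A)$,
\begin{equation}\label{eq:group}
\sqrt{h_{\sigma\tau}}\le\sqrt{h_\sigma}+\sqrt{h_\tau},\qquad h_{\tau^{-1}}=h_\tau .
\end{equation}
Next, put $\ell_j(z)=\prod_{v\le j}f_{z_v}(U_v)$. Markov's inequality for the square root of the likelihood ratio gives, for each fixed $\tau\in\Gamma$,
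\begin{equation}\label{eq:test}
\PP\bigl(\ell_j(\tau Z)\ge\ell_j(Z)\bigr)\le(1-h_\tau/2)^j .
\end{equation}

\begin{proposition}\label{prop:notwins}
Suppose there are no twins, $L=O(\log n)$ and $\Lambda_n=O(1)$. If {\rm(C1)} and {\rm(C2)} hold, then $\Pi_n\to1$. If $\bQ$ is generic, then $\Pi_n\ge e^{-\Lambda_n}-o(1)$.
\end{proposition}

\begin{proof}
Here $X=Z$. Let $\tilde f$ be the average of the channel over a subgroup $\Gamma'$, and let $\tau\in\Gamma'$. Then $\tilde g(\tau x)=\tilde g(x)$, and the scores in \eqref{eq:robust} are unchanged when $\tau$ is applied to both $z$ and $s$. So Lemma~\ref{lem:fragile}(a) extends as follows: if $z$ is close to $\tau X$, then $\hat x_v=\tau X_v$ at every vertex that is not fragile.

\emph{Step 1: reducing the ambiguity.} We find a subgroup $\Gamma'$ with $n\max_{\tau\in\Gamma'}h_\tau\le e^{o(L)}$, and an estimate $z$ that is w.h.p.\ close to $\tau X$ for some $\tau\in\Gamma'$. If $L<c_0\log n$, take $z=\hat z$ and the trivial subgroup, by Lemma~\ref{lem:init}.

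Otherwise pass to a subsequence on which every limit
\[
\alpha_\tau=\lim\frac{\log(1+nh_\tau)}{\log n}\in[0,1]
\]
exists. By \eqref{eq:group}, each set $\Gamma_\alpha=\{\tau:\alpha_\tau\le\alpha\}$, $\alpha\ge0$, is a subgroup. Start with $z=\hat z$ and $\alpha=\max_\tau\alpha_\tau$. Suppose that $\alpha>0$ and that w.h.p.\ $z$ is close to $\tau X$ for some $\tau\in\Gamma_\alpha$.

Compute $\hat x$ from $z$ using the channel averaged over $\Gamma_\alpha$. Since $L\ge c_0\log n$, Lemma~\ref{lem:sym}(a) gives $\tilde\Lambda_n\le n^{\alpha-3\delta}$ for some fixed $\delta\in(0,\alpha/3)$. By Lemmas~\ref{lem:fragile}(b) and~\ref{lem:local}(a), w.h.p.\ none of the first $j=\lfloor n^{1-\alpha+\delta}\rfloor$ vertices is fragile, so $\hat x=\tau X$ on these vertices. Choose $\sigma\in\Gamma_\alpha$ to maximize $\ell_j(\sigma\hat x)$. Then $\ell_j(\sigma\tau X)\ge\ell_j(X)$. Every $\tau'$ with $\alpha_{\tau'}=\alpha$ has $jh_{\tau'}\to\infty$, so \eqref{eq:test} shows that w.h.p.\ $\alpha_{\sigma\tau}<\alpha$. Replace $z$ by $\sigma z$, and $\alpha$ by the next smaller value among the $\alpha_{\tau'}$. After at most $|\Gamma|$ repetitions $\alpha=0$, and we take $\Gamma'=\Gamma_0$.

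\emph{Step 2: local optimization.} Now average the channel over $\Gamma'$ and compute $\hat x$ from $z$. By Lemma~\ref{lem:sym}(a),
\begin{equation}\label{eq:tilde}
\tilde\Lambda_n\le C\Lambda_n+o(1),\qquad\tilde\Xi_n\le4\Xi_n+o(1).
\end{equation}
Call $x$ a \emph{candidate} if the vertices where it differs from $\hat x$ have pairwise distances at least $3$. Draw independent uniform variables $R_{v,s}\in[0,1]$. Output the candidate that maximizes the pair $(\tilde g(x),\sum_vR_{v,x_v})$ in lexicographic order.

By Lemma~\ref{lem:fragile}(c), w.h.p.\ $\tau X$ is a candidate. The set on which two candidates differ contains no connected triple, because two vertices of such a triple would be at distance at most $2$ and would both be changed by the same candidate. So every other candidate arises from $\tau X$ by changes at single vertices and at single edges, with no edge joining different pieces.

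Call $v$ \emph{stable} if every change of $\tau X$ at $v$ alone decreases the lexicographic objective. Suppose all vertices are stable and no edge is bad. Then each change at an edge strictly decreases $\tilde g$. Each change at a vertex either decreases $\tilde g$, or preserves it and decreases the second coordinate. The factors multiply over pieces and the second coordinate is additive, so the output is $\tau X$.

The variables $R_{v,s}$ are i.i.d.\ and independent of $(G,X,U,\tau)$, and $\tilde g$ is invariant under $\Gamma'$. So the probability that all vertices are stable is the same as if $\tau$ were the identity. In that case, regard $(R_{v,s})_s$ as part of the data of $v$. The unstable vertices then form a marking, whose mass $\beta$ is the error probability of a rule maximizing $p_s\tilde m_s$. Since $f_s\le C\tilde f_s$, we have $n\beta\le C\tilde\Lambda_n$. Lemmas~\ref{lem:local}(c) and~\ref{lem:pairs} give
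\[
\Pi_n\ge e^{-n\beta}-C\tilde\Xi_n-o(1).
\]
Under (C1) and (C2) this tends to $1$, by \eqref{eq:tilde}. If $\bQ$ is generic, then $\tilde\Xi_n=0$, and $n\beta\le\Lambda_n+o(1)$ by Lemma~\ref{lem:sym}(b).
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
We first recover the classes; this is trivial if $|\cC|=1$. A quadruple of classes is a swap exactly when every choice of representatives is a swap. So by subadditivity of $\omega$, the quotient satisfies (C1) and (C2). Its partition is recovered w.h.p.\ by Proposition~\ref{prop:notwins} if $L<C_0\log n$, and by Lemma~\ref{lem:init} otherwise. The empirical class proportions and edge densities then determine the set $\{\tau Z:\tau\in\Gamma\}$ w.h.p. Choose in this set a labeling $z=\hat\tau Z$ that maximizes $\ell_n$. For each class $A$ let $\phi_A(u)$ be the smallest maximizer of $f_t(u)$ over $t\in A$, and output $\hat X_v=\phi_{z_v}(U_v)$.

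Pass to a subsequence on which all $nh_\tau$ and all $n\omega(P_s,P_t)$ converge in $[0,\infty]$. Call $s$ and $t$ \emph{linked} if $\lim n\omega(P_s,P_t)>0$. By \eqref{eq:test}, w.h.p.\ $\hat\tau$ is one of the symmetries $\tau$ with $\lim nh_\tau<\infty$.

We claim that w.h.p.\ $X_v$ and $\hat X_v$ are linked for every $v$. Fix $\tau$, $s$, and $t\in\tau\bar s$ not linked to $s$. Suppose that $\hat\tau=\tau$ and that some $v$ has $X_v=s$ and $\hat X_v=t$. The probability that some vertex with label $s$ has $f_s(U_v)\le f_t(U_v)$ is at most $n\omega(P_s,P_t)\to0$. Outside that event, $U_v$ lies in
\[
B=\{u:\phi_{\bar t}(u)=t,\ f_t(u)<f_s(u)\}.
\]
On $B$ we have $f_{\bar t}\le f_t<f_s$, so $P_{\bar t}(B)\le\omega(P_s,P_t)$. Given $Z$, the data have density $\ell_n(Z)$, and on our event this is at most $\ell_n(\tau Z)$. Under the density $\ell_n(\tau Z)$, a vertex with $Z_v=\bar s$ has data law $P_{\bar t}$. Therefore
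\[
\PP\bigl(\ell_n(\tau Z)\ge\ell_n(Z),\ \exists v:\ Z_v=\bar s,\ U_v\in B\bigr)\le nP_{\bar t}(B)\to0 .
\]
This proves the claim.

By (C3) for $\hat\tau$, each $s$ is linked to at most one $t\in\hat\tau\bar s$. By (C3) for $\hat\tau^{-1}$ and \eqref{eq:group}, each $t$ is linked to at most one $s\in\hat\tau^{-1}\bar t$. Hence $X_v=X_{v'}$ if and only if $\hat X_v=\hat X_{v'}$, that is, $\hat X\equiv X$.
\end{proof}

\subsection{Converse results}\label{sub:conv}

We treat the two local obstructions first and the global one afterwards.

\begin{proposition}\label{prop:conv}
Let $L=O(\log n)$ and let $\bQ$ be arbitrary.
\begin{enumerate}[(a)]
\item $\Pi_n\le e^{-\Lambda_n}+o(1)$.
\item If $\Pi_n\to1$, then $\Xi_n\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Reveal the labels on $V_0=\{1,\dots,\lceil\sqrt n\rceil\}$. W.h.p.\ every community meets $V_0$, and then the correct partition determines $X$. Let $\pi_0$ be the posterior given $(G,U,X_{V_0})$. It is proportional to $w$ on the labelings that agree with $X$ on $V_0$, and
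\begin{equation}\label{eq:anchor}
\Pi_n-o(1)\le\E\max_x\pi_0(x)\le\PP(X\text{ maximizes }\pi_0).
\end{equation}

(a) To remove near-ties, we add a little information. Put $\theta=1/\log n$. Give each vertex with label $s$ a further independent observation $y\in[0,1]$, with density $q_s(y)$ proportional to $e^{\theta sy}$. This cannot decrease $\Pi_n$, so we apply \eqref{eq:anchor} to the enlarged model. Since $e^{-k\theta}\le q_s\le e^{k\theta}$, the Bayes error of its one-vertex test is $(1+o(1))\Lambda_n/n$.

Put $\zeta=n^{-1/20}$, and mark a vertex with label $s$ if $p_tm_tq_t>e^\zeta p_sm_sq_s$ for some $t$. Every marked outcome is an error of the Bayes rule. An error that is not marked satisfies
\[
p_sm_sq_s\le p_tm_tq_t\le e^\zeta p_sm_sq_s
\]
for some $t\ne s$. For fixed $(d,u)$ with $m_s>0$, this confines $y$ to an interval of length at most $\zeta/\theta$, on which $p_sm_sq_s\le C\min\{m_s,m_t\}$. These errors have mass at most $C(\zeta/\theta)\Lambda_n/n$. So the marking has mass $(1+o(1))\Lambda_n/n$.

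Pass to a subsequence with $\Lambda_n\to\Lambda\in(0,\infty]$; the case $\Lambda=0$ is trivial. For $0<\Lambda'<\Lambda$, restricting the range of $y$ gives a smaller marking of mass exactly $\Lambda'/n$. By Lemma~\ref{lem:local}(a) and (c), it marks a vertex outside $V_0$ with probability $1-e^{-\Lambda'}-o(1)$. On $\mathcal E$, relabeling such a vertex increases $w$, by Lemma~\ref{lem:weights} and $n^{-1/10}=o(\zeta)$. So \eqref{eq:anchor} gives $\Pi_n\le e^{-\Lambda'}+o(1)$. Let $\Lambda'\uparrow\Lambda$.

(b) We return to the original model. By (a), $\Lambda_n\to0$. By \eqref{eq:anchor},
\[
\E\,\pi_0(X)=\E\sum_x\pi_0(x)^2\ge\bigl(\E\max_x\pi_0(x)\bigr)^2\to1 .
\]
So $\pi_0(X)\to1$ in probability. Suppose that $\Xi_n\ge c$ along a subsequence. Along a further subsequence, one swap satisfies $nL\iint\min\{aa',bb'\}\ge c$, in the notation of \eqref{eq:pair}. The quadruple $(t',s',t,s)$ is also a swap, and passing to it exchanges $aa'$ and $bb'$. We may therefore assume that
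\[
nL\iint aa'\one{0<aa'\le bb'}\ge c .
\]
On the part of this region where $a>b$, we have $b>0$ and $a'\le b'$. That part contributes at most $CnLe^{-L\Delta}\omega(M_{s'},M_{t'})=o(1)$. Hence $nL\iint_{\mathcal R}aa'\ge c$, where $\mathcal R=\{0<aa'\le bb',\ a\le b\}$.

Let $N$ count the ordered adjacent pairs $(v,v')$ outside $V_0$ with labels $(s,s')$ and with $(\xi^S_v,\xi^S_{v'})\in\mathcal R$, where $S=\{v,v'\}$. By Lemma~\ref{lem:local}(a), $\E N\ge c$.

In a counted pair, $b>0$ and $Q_{ts'}=0$, so $v'$ is the only neighbor of $v$ in the class $A$ of $s'$. Distinct counted pairs therefore have distinct first vertices. Each first vertex is marked by the set
\[
B_s=\{(d+e_A,u):a(d,u)\le b(d,u)\},
\]
with the other sets of the marking empty. Its mass is $O(L/n)$ by \eqref{eq:shift} and \eqref{eq:Lambda}. Two distinct counted pairs that intersect, or are joined by an edge, form a connected set of at most four vertices with two marked ones. By Lemma~\ref{lem:local}(b), these contribute $o(1)$ to $\E N(N-1)$. The other pairs of pairs contribute $(1+o(1))(\E N)^2$, by Lemma~\ref{lem:local}(a). Thus
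\[
\PP(N>0)\ge(\E N)^2/\E N^2\ge c .
\]
On $\mathcal E$, relabeling a counted pair as $(t,t')$ gives a labeling $x\ne X$ with $\pi_0(x)\ge c\,\pi_0(X)$, by \eqref{eq:pair} and Lemma~\ref{lem:weights}. This contradicts $\pi_0(X)\to1$.
\end{proof}

\begin{lemma}\label{lem:global}
If {\rm(C3)} fails, exact recovery is not solvable.
\end{lemma}

\begin{proof}
Along a subsequence there are $\tau$, $s$ and distinct $t,t'\in\tau\bar s$ such that $nh_\tau\le C$ and both $\omega(P_s,P_t)$ and $\omega(P_s,P_{t'})$ are at least $c/n$. We couple two copies of the model so that, with probability bounded below, they have the same observations and different partitions.

Let $\rho_1,\rho_2$ be the probability measures with densities proportional to $\min\{f_s,f_t\}$ and $\min\{f_s,f_{t'}\}$. Take $\theta=c'/n$ with $c'>0$ small. The law $\nu$ of $(X_v,U_v)$ can then be written in two ways,
\begin{align*}
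\nu&=\theta\,\delta_s\times\rho_1+\theta\,\delta_s\times\rho_2+(1-2\theta)\nu_0\\
&=\theta\,\delta_t\times\rho_1+\theta\,\delta_{t'}\times\rho_2+(1-2\theta)\nu_0',
\end{align*}
with probability measures $\nu_0,\nu_0'$. Give each vertex independently the type $1$, $2$ or $0$, with probabilities $\theta$, $\theta$ and $1-2\theta$. Generate $(X,U)$ from the first decomposition and $(X',U')$ from the second, using the same types, and the same data at vertices of types $1$ and $2$. With probability bounded below, both of these types occur.

The images of $\nu$ under $(x,u)\mapsto(\tau\bar x,u)$ and $(x,u)\mapsto(\bar x,u)$ have squared Hellinger distance $h_\tau$. Also $H^2(\nu,\nu_0)$ and $H^2(\nu,\nu_0')$ are at most $4\theta$. So the first image of $\nu_0$ and the second image of $\nu_0'$ have $H^2\le C/n$. Their $j$-fold products, for $j\le n$, have overlap at least $\frac12(1-C/n)^{2n}\ge c$. Given the types, couple these products maximally over the vertices of type $0$, and then draw the labels within classes from their conditional laws.

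With probability bounded below, types $1$ and $2$ both occur, $U'=U$ and $Z'=\tau Z$. When $Z'=\tau Z$ the two graphs have the same conditional law, and we take $G'=G$. On this event a vertex of type $1$ and a vertex of type $2$ share a community in $X$ but not in $X'$. Every estimator then fails on at least one copy, so $\Pi_n\le1-c$ along the subsequence.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
Suppose $\Pi_n\to1$. Lemma~\ref{lem:global} gives (C3). On a subsequence with $L=O(\log n)$, Proposition~\ref{prop:conv} gives (C1) and (C2). Consider a subsequence with $L/\log n\to\infty$. By \eqref{eq:bhat}, $nL\,\omega(M_s,M_t)\to0$ whenever $\bar s\ne\bar t$, which gives (C2). For twins $s,t$, apply (C3) with $\tau$ the identity and $t'=s$. It gives $n\omega(M_s,M_t)=n\omega(P_s,P_t)\to0$. Hence (C1) holds by \eqref{eq:Lambda}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
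There are no twins. On a subsequence with $L/\log n\to\infty$, we have $\Lambda_n\to0$ by \eqref{eq:bhat} and $\Pi_n\to1$ by Lemma~\ref{lem:init}. On a subsequence with $L=O(\log n)$, the upper bound is Proposition~\ref{prop:conv}(a). The lower bound is trivial if $\Lambda_n\to\infty$, and is Proposition~\ref{prop:notwins} if $\Lambda_n=O(1)$.
\end{proof}

\section{Conclusion}\label{sec:conc}

Exact recovery in the data block model can fail at a vertex, at an edge, or through an unresolved symmetry, and in no other way. This gives a criterion that holds at the threshold itself, and it shows exactly when the Chernoff--TV condition is sufficient. For generic connectivity only the first obstruction remains, and the optimal success probability is $e^{-\Lambda_n}+o(1)$. For every connectivity matrix the optimum is attained, up to $o(1)$, in near-linear time.

Throughout, $k$, $P$ and $\bQ$ are fixed and all parameters are known. We have not given a closed formula for the success probability when $\bQ$ is not generic. Such a formula, and the effect on the critical window of having to learn the channel, are natural next questions.

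\end{document}
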